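\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ot}{\widetilde O}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Spin-Free Sum-of-Squares Certificates Give Phase Estimation with Normalization Linear in the Electron Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Spectral amplification estimates the ground-state energy of an electronic Hamiltonian to accuracy $\epsilon$ in $O(\sqrt{\Lambda\Delta}/\epsilon)$ quantum walk steps. Here $\Delta$ is the gap of a sum-of-squares (SOS) certificate, and $\Lambda$ is at least half the width of the many-electron spectrum. We remove the dependence on this width. For every $\eta$-electron Hamiltonian with positive semidefinite two-electron integrals, and a guiding state of constant overlap, $O(\eta\kappa/\epsilon)$ steps suffice, where $\kappa$ is the norm of the one-electron matrix $\sum_k(ik|kj)$. The bound does not otherwise depend on the number of orbitals or the rank of the interaction, and it is independent of the one-electron integrals. For Coulomb integrals in any basis of resolution $h$, we have $\kappa=O(1/h)$. The proof has two parts. First, any unbiased energy measurement can drive phase estimation, with its standard deviation at low energy in place of a normalization, and this dependence is optimal. Second, the spin-free certificate defines a random-field measurement whose variance obeys a dimension-free operator inequality. For double factorizations of rank $O(\eta)$ and normalized tensor hypercontractions, the resulting gate count is nearly linear in the input size times $\eta/\epsilon$.
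\end{abstract}

\section{Introduction}

One reason to compute a sum-of-squares (SOS) certificate
\[
 H-E_{\rm lb}=\sum_\alpha O_\alpha^\dagger O_\alpha
\]
for an electronic Hamiltonian is that it makes the exact ground-state energy $E_0$ cheaper to obtain on a quantum computer. Spectral amplification~\cite{low2025,king2025} turns the certificate into a quantum walk. Phase estimation to accuracy $\epsilon$ then takes $O(\lambda_{\rm SA}/\epsilon)$ steps, where
\begin{equation}
 \lambda_{\rm SA}=\sqrt{\Delta(2\Lambda-\Delta)},\qquad \Delta=E_0-E_{\rm lb},
 \label{eq:sa}
\end{equation}
and the walk block-encodes $(H-E_{\rm lb})/\Lambda-I$.

Bao, Wu, Ge, and Ye~\cite{bao2026} showed that the best certificate in the spin-free model of Refs.~\cite{low2025,rubin2026} comes from a convex quadratic program in one orbital-space matrix. They solved this program with ten thousand orbitals. Thus $\Delta$ can be minimized within the model at very large sizes. The other factor in \eqref{eq:sa} has a floor that no choice of generators or factorization can lower. If $E_{\max}$ is the largest eigenvalue of $H$, every such block encoding satisfies
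\begin{equation}
 2\Lambda-\Delta\ \ge\ E_{\max}-E_0 .
 \label{eq:width}
\end{equation}
This width is set by states of no chemical interest, such as those with every electron in a high-energy orbital or on one side of the molecule.

We show that the same certificate supports an algorithm whose step count does not depend on the width. Let $\eta$ be the number of electrons and $\kappa$ the norm of the matrix $X_{ij}=\sum_k(ik|kj)$. If $\overline\Delta\in[\kappa,\eta\kappa]$ is a known upper bound on $\Delta$, the algorithm takes $O(\lambda/\epsilon)$ steps, with
\begin{equation}
 \boxed{\ \lambda=\sqrt{\eta\kappa\,\overline\Delta}\ \le\ \eta\kappa .\ }
 \label{eq:main}
\end{equation}
The choice $\overline\Delta=\eta\kappa$ is always valid. As usual in phase estimation, a guiding state is required. We assume no spectral gap, locality, or weak correlation.

The starting observation is that \eqref{eq:sa} is a standard deviation. It belongs to a measurement of $H-E_{\rm lb}$ whose only outcomes are $0$ and $2\Lambda$. Among all distributions with the same mean and range, this one has the largest variance. The spin-free certificate is a free-fermion operator plus squares of centered one-electron fields, and it can be measured with much less noise.

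Three results lead to \eqref{eq:main} and to the gate count in Theorem~\ref{thm:main}:
\begin{enumerate}[leftmargin=*]
\item A conversion of any unbiased energy measurement with low-energy standard deviation $\sigma$ into phase estimation with $O(\sigma/\epsilon)$ steps, together with a matching lower bound (Theorems~\ref{thm:conversion} and~\ref{thm:optimal}).
\item An operator inequality that bounds the variance of a random-field measurement by the certificate, $\eta$, and $\kappa$ alone (Theorem~\ref{thm:noise}).
\item A circuit for one step that uses the factorized integrals directly (Proposition~\ref{prop:step}).
\end{enumerate}

\paragraph{Relation to existing methods.}
Spectral amplification has been developed for second quantization~\cite{low2025}, plane waves~\cite{dutkiewicz2026}, and first quantization in general bases~\cite{ivanov2026}. For plane waves with grid spacing $h$, Dutkiewicz et al.\ obtain $\lambda_{\rm SA}=O(\eta h^{-3/2}+\eta^{3/2}h^{-1})$. In that setting \eqref{eq:main} is $O(\eta h^{-1})$. The lower bounds of Refs.~\cite{king2025,somma2026} concern algorithms that see only the block encoding, and so do not apply here. High-order product formulas~\cite{childs2021,su2021} can also avoid the spectral width. Their bounds depend on the one-electron bandwidth and grow slightly faster than $1/\epsilon$.

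Theorem~\ref{thm:conversion} is an operator counterpart of the mean estimation algorithm of Kothari and O'Donnell~\cite{kothari2023}. Applied to a Hamiltonian, their algorithm would prepare the ground state at every step. Our proof uses the transducers of Belovs, Jeffery, and Yolcu~\cite{belovs2024} and the interval search of Lin and Tong~\cite{lin2020}. Chen et al.~\cite{chen2026} use Cayley transducers for Hamiltonian simulation. The closest constructions are those of Li and Wang~\cite{li2026} and Berry et al.~\cite{berry2026}, who simulate a sparse Hamiltonian from Cayley transforms of its entries; see also Refs.~\cite{an2026,low2026}. The feedback identity in Proposition~\ref{prop:cayley} uses the same mechanism, which we do not claim as new. We add its use with arbitrary measurements, a cost determined by the variance at the bottom of the spectrum, and the estimate of that variance for electronic Hamiltonians.

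The field measurement combines basis-rotation measurements~\cite{huggins2021} with Hutchinson's random signs~\cite{hutchinson1989}. Random fields and mean-field subtraction are standard in auxiliary-field quantum Monte Carlo~\cite{motta2018}, which Hastings~\cite{hastings2023} related to SOS certificates. Luo and Cirac~\cite{luo2025} use auxiliary fermionic modes to implement tensor hypercontraction, as we do in our circuit.

Section~\ref{sec:model} describes the certificate. Sections~\ref{sec:conversion}--\ref{sec:circuit} present the three results, and Section~\ref{sec:comparison} compares costs. The proofs are in the appendices.

\section{Electronic Hamiltonian and the spin-free certificate}
\label{sec:model}

\subsection{Notation and the exchange scale}

Consider $N$ real orthonormal spatial orbitals and $1\le\eta\le2N$ electrons. Write $\mathcal H$ for the $\eta$-electron space. Norms of matrices and operators are spectral norms. For an $N$-by-$N$ matrix $A$, let
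\[
 \widehat A=\sum_{i,j}\sum_{\tau\in\{\uparrow,\downarrow\}}A_{ij}\,a_{i\tau}^\dagger a_{j\tau}.
\]
We assume that the two-electron integrals are positive semidefinite as a matrix on orbital pairs, as Coulomb integrals are. Then
\[
 (ij|kl)=\sum_{\alpha=1}^r(L_\alpha)_{ij}(L_\alpha)_{kl}
\]
with real symmetric $L_\alpha$. If $t$ is the matrix of one-electron integrals, the Hamiltonian without its core constant is
\begin{equation}
 H=\widehat{H_1}+\frac12\sum_\alpha\widehat{L_\alpha}^{\,2},\qquad
 H_1=t-\frac12X,\qquad X=\sum_\alpha L_\alpha^2 .
 \label{eq:H}
\end{equation}
We regard $H$ as an operator on $\mathcal H$, with lowest eigenvalue $E_0$. Set $\kappa=\|X\|$ and assume $\kappa>0$. This number is independent of the choice of factors and is invariant under orbital rotations. For molecules it is controlled by the resolution of the basis.

\begin{proposition}[Exchange scale of a Coulomb basis]
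\label{prop:kappa}
Suppose that $(ij|kl)$ are the Coulomb integrals of orbitals in $H^1(\R^3)$, and that $\|\nabla f\|_2\le h^{-1}\|f\|_2$ for every $f$ in their span. Then $\kappa\le 8/(\pi h)$.
\end{proposition}
The proof is in Appendix~\ref{app:kappa}.

\subsection{The recovered certificate and its gap}

We use the spectral-box problem of Ref.~\cite{bao2026}, with a trace constraint added to fix the electron number:
\begin{equation}
 \min_{\substack{0\preceq\Gamma\preceq I_N\\ 2\Tr\Gamma=\eta}}
 \phi(\Gamma)=2\Tr(H_1\Gamma)+\frac12\sum_\alpha b_\alpha^2,
 \qquad b_\alpha=2\Tr(L_\alpha\Gamma).
 \label{eq:box}
\end{equation}
For a feasible $\Gamma$, let $K=H_1+\sum_\alpha b_\alpha L_\alpha$, so that $\nabla\phi(\Gamma)=2K$. Let $k_\eta$ be the lowest eigenvalue of $\widehat K$ on $\mathcal H$. It is also the minimum of $2\Tr(KZ)$ over feasible $Z$. The Frank--Wolfe gap is therefore $g_{\rm FW}=2\Tr(K\Gamma)-k_\eta$. Define
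\[
 F=\widehat K-k_\eta,\qquad B_\alpha=\widehat{L_\alpha}-b_\alpha,\qquad
 S=\sum_\alpha B_\alpha^2,\qquad E_\Gamma=k_\eta-\tfrac12|b|^2=\phi(\Gamma)-g_{\rm FW}.
\]
Expanding the squares gives the fixed-number form of the certificate recovered in Ref.~\cite{bao2026}:
\begin{equation}
 H_\Gamma:=H-E_\Gamma=F+\tfrac12S,\qquad F\succeq0,\quad S\succeq0 .
 \label{eq:certificate}
\end{equation}

\begin{proposition}[Gap of the certificate]
\label{prop:gap}
For every feasible $\Gamma$,
\[
 0\le\Delta:=E_0-E_\Gamma\le g_{\rm FW}+\Tr(X\Gamma)\le g_{\rm FW}+\tfrac12\eta\kappa .
\]
\end{proposition}
The proof is in Appendix~\ref{app:gap}.

A coarse solution of \eqref{eq:box} is enough for our purpose. Cauchy--Schwarz gives $|b|^2\le\eta^2\kappa$, so the curvature constant of $\phi$ is $C_\phi\le4\eta^2\kappa$. Among its first $k$ iterates, the Frank--Wolfe method has one with gap $O(C_\phi/k)$~\cite[Theorem~2]{jaggi2013}. Thus $O(\eta)$ classical iterations produce $g_{\rm FW}\le\eta\kappa/2$, and hence $\Delta\le\eta\kappa$.

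\section{Phase estimation from an unbiased measurement}
\label{sec:conversion}

In this section $H$ is any Hermitian operator on a finite-dimensional space $\mathcal H$, with lowest eigenvalue $E_0$.

\subsection{Measurements and their noise operators}

Let $\mathcal A$ be an ancilla space with a reference state $|0_{\mathcal A}\rangle$, and put $Wu=|0_{\mathcal A}\rangle\otimes u$. An \emph{unbiased measurement} of $H$ is a Hermitian operator $Y$ on $\mathcal A\otimes\mathcal H$ with $W^\dagger YW=H$. Its \emph{noise operator} is
\begin{equation}
 \Sigma=W^\dagger Y^2W-H^2\succeq0 .
 \label{eq:Sigma}
\end{equation}
For a normalized eigenvector $\psi$ of $H$, the outcome has variance $\langle\psi,\Sigma\psi\rangle$. Shifting $H$ and $Y$ by the same constant leaves $\Sigma$ unchanged.

A \emph{step} is one controlled application of a unitary function of $Y$, together with $O(1)$ one-qubit gates that may be controlled on $|0_{\mathcal A}\rangle$. If the measurement runs a circuit $\mathsf M$ and assigns a value $y$ to each output string, then $Y=\mathsf M^\dagger\operatorname{diag}(y)\mathsf M$. A step then uses $\mathsf M$ and $\mathsf M^\dagger$ once each.

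Spectral amplification is an example. If a Hermitian unitary $Z$ block-encodes $(H-E_{\rm lb})/\Lambda-I$, take $Y=E_{\rm lb}+\Lambda(I+Z)$. Then
\[
 \Sigma=(H-E_{\rm lb})(2\Lambda-H+E_{\rm lb}),
\]
whose value in the ground state is $\lambda_{\rm SA}^2$.

\subsection{An exact Cayley identity}

The only functions of $Y$ that we need are the Cayley transforms
\begin{equation}
 C_{a,s}=\frac{s-i(Y-a)}{s+i(Y-a)},\qquad a\in\R,\quad s>0,
 \label{eq:C}
\end{equation}
and their inverses. One of them produces a Cayley transform of $H$ exactly, in the presence of an auxiliary vector that is returned unchanged.

\begin{proposition}[Cayley identity]
\label{prop:cayley}
Let $0<w\le s$, $A=H-a$, and $U_{a,w}=(w-iA)(w+iA)^{-1}$. There are a unitary $\mathcal T$ on $\mathcal H\oplus(\mathcal A\otimes\mathcal H)$, consisting of one step with $C_{a,s}$, and a linear map $v:\mathcal H\to\mathcal A\otimes\mathcal H$ such that
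\begin{align}
 \mathcal T(u\oplus vu)&=U_{a,w}u\oplus vu\qquad(u\in\mathcal H),
 \label{eq:transducer}\\
 v^\dagger v&=\frac ws\,(w-iA)^{-1}\bigl(s^2+A^2+\Sigma\bigr)(w+iA)^{-1}.
 \label{eq:weight}
\end{align}
\end{proposition}
The proof is in Appendix~\ref{app:cayley}. The algorithm never prepares $vu$. Its squared norm determines how many times $\mathcal T$ is repeated.

\subsection{Energy estimation and optimality}

A \emph{guiding state of overlap $\gamma$} is a unit vector in $\mathcal H$ whose projection onto the ground space has norm at least $\gamma$. A \emph{preparation} is a controlled use of a unitary that prepares this vector, or of its inverse.

\begin{theorem}[Phase estimation at the cost of a standard deviation]
\label{thm:conversion}
Let $a_0$ and $0<\epsilon\le w_0\le\sigma$ be given. Suppose that $E_0\in[a_0,a_0+w_0]$ and
\begin{equation}
 \Sigma\preceq\sigma^2\left[I+\frac{(H-a_0)^2}{w_0^2}\right].
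 \label{eq:noise-condition}
\end{equation}
Given a guiding state of overlap $\gamma$, one can estimate $E_0$ within $\epsilon$, with probability at least $3/4$, using
\[
 O\!\left(\frac{\sigma}{\gamma\epsilon}\log\frac2\gamma\right)\ \text{steps}
 \qquad\text{and}\qquad
 O\!\left(\frac1\gamma\log\frac2\gamma\,\log^2\frac{2w_0}\epsilon\right)\ \text{preparations}.
\]
Each step applies $C_{a,\sigma}^{\pm1}$ for some $a\in[a_0,a_0+w_0]$. Apart from steps and preparations, the algorithm uses $O(1)$ reflections about the all-zero state and $\operatorname{polylog}(2\sigma/(\gamma\epsilon))$ gates per step.
\end{theorem}
The proof is in Appendix~\ref{app:conversion}.

The range of the outcomes does not appear in the theorem. Condition \eqref{eq:noise-condition} lets the noise grow with the excitation energy. Its role above the ground state is to keep excited components of the guiding state from giving false low readings. We have not tried to remove the factor $\log(2/\gamma)$; see Ref.~\cite{jeffery2026} for this question in ordinary phase estimation.

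The standard deviation is also necessary.

\begin{theorem}[Optimality for a given measurement]
\label{thm:optimal}
Fix outcome values $y$ and a measurement circuit $\mathsf M_0$. Suppose that the measured Hamiltonian has a nondegenerate ground state, in which the outcome has standard deviation $\sigma_0>0$. For a neighborhood $\mathcal N$ of $\mathsf M_0$ in the unitary group, let $Q(\epsilon)$ be the least number of controlled calls to an unknown $\mathsf M\in\mathcal N$ and its inverse that suffice to estimate the corresponding ground-state energy within $\epsilon$, with probability $2/3$. For every sufficiently small $\mathcal N$ and all sufficiently small $\epsilon$,
\[
 \frac{\sigma_0}{4\epsilon}\le Q(\epsilon)\le\frac{C\sigma_0}{\epsilon},
\]
where $C$ is a universal constant.
\end{theorem}
The proof is in Appendix~\ref{app:optimal}.

\section{The certificate as a low-noise measurement}
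\label{sec:noise}

Return to \eqref{eq:certificate}. For uniformly random signs $\xi\in\{\pm1\}^r$, define
\[
 L(\xi)=\sum_\alpha\xi_\alpha L_\alpha,\qquad
 B(\xi)=\sum_\alpha\xi_\alpha B_\alpha=\widehat{L(\xi)}-\xi\cdot b .
\]
Each $B(\xi)$ is a free-fermion operator, and $\E B(\xi)^2=S$.

The \emph{field measurement} tosses a fair coin and draws $\xi$. On heads it measures $F$ and doubles the result. On tails it measures $B(\xi)$ and squares the result. Formally, $|0_{\mathcal A}\rangle$ is the uniform superposition of the coin and the signs, and $Y$ is block diagonal, with
\begin{equation}
 Y-E_\Gamma=
 \begin{cases}2F&\text{on }(\text{heads},\xi),\\ B(\xi)^2&\text{on }(\text{tails},\xi).\end{cases}
 \label{eq:Y}
\end{equation}
By \eqref{eq:certificate}, this measurement is unbiased. Its noise operator is
\begin{equation}
 \Sigma=2F^2+\tfrac12\E B(\xi)^4-H_\Gamma^2 .
 \label{eq:Sigma-field}
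\end{equation}

Positivity of the certificate controls only the first moments of $F$ and $B(\xi)^2$. Bounding their second moments by their norms would bring back the spectral width. The following inequality avoids this loss.

\begin{theorem}[Noise of the spin-free certificate]
\label{thm:noise}
For every Hamiltonian \eqref{eq:H} and every feasible $\Gamma$, the field measurement satisfies
\begin{equation}
 \boxed{\ \Sigma\preceq5H_\Gamma^2+36\,\eta\kappa\,(2H_\Gamma+\kappa)\ }
 \label{eq:noise}
\end{equation}
on $\mathcal H$. It also satisfies $\Sigma\preceq6\|H_\Gamma\|H_\Gamma$.
\end{theorem}
The proof is in Appendix~\ref{app:noise}.

Two facts underlie \eqref{eq:noise}. First, commutators of the fields are again one-electron operators, and their block matrix has norm at most $2\eta\kappa$. This reduces $\E B(\xi)^4$ to $S^2$. Second, $Fu$ and $Su$ cannot be large and nearly cancel. A double-commutator proof of this would introduce $\|K\|$. We instead commute $S$ with individual particle and hole operators. The orbital energies then enter only through $\|Fu\|$, and that term can be absorbed.

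The second bound in the theorem shows that the ground-state variance is also $O(\Lambda\Delta)$, for every block encoding of the same certificate.

\section{Circuit evaluation and total cost}
\label{sec:circuit}

\subsection{Factorized inputs}

Suppose that the factors are given in the form
\begin{equation}
 L_\alpha=\sum_{\mu=1}^Mz_{\alpha\mu}\,\chi_\mu\chi_\mu^T,\qquad
 \chi_\mu\in\R^N,\qquad \sum_\alpha z_{\alpha\mu}^2=1,
 \label{eq:factorization}
\end{equation}
with no zero row in $z$. The normalization is obtained by rescaling $\chi_\mu$. Define
\[
 D=N^2+MN+\operatorname{nnz}(z),\qquad
 \widetilde\kappa=\Bigl\|\sum_\mu\chi_\mu\chi_\mu^T\Bigr\|^2 ,
\]
where $\operatorname{nnz}$ counts nonzero entries. Thus $D$ is the input size. With $\chi=[\chi_1,\dots,\chi_M]$, we have $L_\alpha^2\preceq\|\chi\|^2\chi\operatorname{diag}_\mu(z_{\alpha\mu}^2)\chi^T$, and summing over $\alpha$ gives $\kappa\le\widetilde\kappa$.

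\paragraph{Double factorization.}
Diagonalizing each $L_\alpha$, as in Ref.~\cite{vonburg2021}, puts every Hamiltonian \eqref{eq:H} in the form \eqref{eq:factorization}. In this case $D=O(rN^2)$ and $\widetilde\kappa=\|\sum_\alpha|L_\alpha|\|^2\le r\kappa$.

\paragraph{Tensor hypercontraction.}
Let $(ij|kl)=\sum_{\mu\nu}x_{\mu i}x_{\mu j}\zeta_{\mu\nu}x_{\nu k}x_{\nu l}$, as in Refs.~\cite{lee2021,luo2025}. Assume $\zeta\succeq0$, and normalize the vectors so that $\sum_\mu x_\mu x_\mu^T\preceq I_N$. Factoring $\zeta$ gives \eqref{eq:factorization} with $\chi_\mu=\zeta_{\mu\mu}^{1/4}x_\mu$. Here $D=O(N^2+M^2)$ and $\widetilde\kappa\le\zeta_{\max}:=\max_\mu\zeta_{\mu\mu}$.

\subsection{One step and the complete algorithm}

We count all one- and two-qubit gates. The notation $\Ot$ hides polylogarithmic factors in $D$, $1/\gamma$, $(\|H_1\|+\eta\widetilde\kappa)/\epsilon$, and any inverse error tolerance.

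A step does not have to diagonalize $L(\xi)$. It needs only the evolutions $e^{ipB(\xi)}$ with $|p|=\Ot(s^{-1/2})$, and these act on all electrons at once.

\begin{proposition}[Cost of a step]
\label{prop:step}
Let $s\ge\epsilon$, $0\le a-E_\Gamma\le s$, and $0<\delta<1/2$. There is a set $\Xi$ containing all but a fraction $\delta^2$ of the sign vectors, and depending only on $z$ and $\delta$, with the following property. On states with $\xi\in\Xi$, the controlled unitaries $C_{a,s}^{\pm1}$ of the field measurement can be implemented to error $\delta$, without changing $\xi$, by
\[
 \Ot\Bigl(D\bigl(1+\sqrt{\widetilde\kappa/s}\,\bigr)\Bigr)
\]
gates.
\end{proposition}
The proof is in Appendix~\ref{app:step}.

\begin{theorem}[Electronic ground-state energy]
\label{thm:main}
Let $H$ be any Hamiltonian \eqref{eq:H}, with factors \eqref{eq:factorization}. Let $\Gamma$ be feasible for \eqref{eq:box}, and let $\overline\Delta\in[\kappa,\eta\kappa]$ be a known upper bound on $E_0-E_\Gamma$. Classical preprocessing in polynomial time always supplies such a pair with $\overline\Delta=\eta\kappa$. Put $\lambda=\sqrt{\eta\kappa\overline\Delta}$.

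Given a guiding state of overlap $\gamma$ and $0<\epsilon\le\overline\Delta$, a quantum algorithm estimates $E_0$ within $\epsilon$, with probability at least $2/3$, in
\[
 O\!\left(\frac{\lambda}{\gamma\epsilon}\log\frac2\gamma\right)
\]
steps of the field measurement. It uses $\Ot(1/\gamma)$ preparations and
\begin{equation}
 \Ot\!\left(\frac{D\,\bigl(\lambda+\sqrt{\lambda\widetilde\kappa}\,\bigr)}{\gamma\epsilon}\right)
 \label{eq:gates}
\end{equation}
other gates.
\end{theorem}
The proof is in Appendix~\ref{app:main}.

For constant overlap, \eqref{eq:gates} is $\Ot(D\eta\kappa/\epsilon)$ for a double factorization with $r=O(\eta)$. It is $\Ot(N^2\eta\,\zeta_{\max}/\epsilon)$ for a tensor hypercontraction with $M=O(N)$.

\section{Comparison with spectral amplification}
\label{sec:comparison}

Table~\ref{tab:comparison} lists the coefficient of $1/\epsilon$ in the number of steps. For plane waves in a cubic cell, $X$ is diagonal. Its entries are at most $\sum_{q\ne0}4\pi/(\mathrm{Vol}\,|q|^2)=O(h^{-1})$, where the sum is over the momentum transfers. Proposition~\ref{prop:kappa} gives the same scaling for every molecular basis.

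\begin{table}[ht]
\centering\small
\caption{Effective normalizations. The first two plane-wave entries are from Ref.~\cite{dutkiewicz2026}.}
\label{tab:comparison}
\begin{tabular}{@{}lll@{}}
\toprule
Method & General form & Plane waves, spacing $h$\\
\midrule
Qubitization & block-encoding norm $\ge\frac12(E_{\max}-E_0)$ & $O(\eta h^{-2}+\eta^2h^{-1})$\\
Spectral amplification & $\lambda_{\rm SA}\ge\sqrt{\Delta(E_{\max}-E_0)}$ & $O(\eta h^{-3/2}+\eta^{3/2}h^{-1})$\\
Theorem~\ref{thm:main} & $\lambda=\sqrt{\eta\kappa\overline\Delta}\le\eta\kappa$ & $O(\eta h^{-1})$\\
\bottomrule
\end{tabular}
\end{table}

The difference remains when both the spin-free certificate and its block encoding are optimal.

\begin{proposition}[Separation of the normalizations]
\label{prop:separation}
For every even $\eta$ and every $\Omega\ge\eta$, there is a Hamiltonian \eqref{eq:H} with $N=\eta$, $\kappa=1$, and $\|H_1\|=\Omega$ for which every block encoding of the optimal spin-free certificate has
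\[
 \lambda_{\rm SA}\ge\tfrac14\eta\sqrt\Omega\ge\tfrac14\eta^{3/2},
 \qquad\text{whereas}\qquad\lambda\le\eta .
\]
\end{proposition}
The proof is in Appendix~\ref{app:separation}.

For tabulated factors, a step of spectral amplification reads the whole table, at a cost of order $D$ gates up to logarithms. When $\widetilde\kappa=O(\lambda)$, the saving in steps is therefore a saving in total gates. We make no such claim for Toffoli counts, since table lookups can trade Toffoli gates for Clifford gates and space. The first-quantized plane-wave circuits use no table of two-electron integrals and have cheaper steps than ours. The last column of Table~\ref{tab:comparison} compares normalizations only.

\section{Discussion}

Theorems~\ref{thm:conversion} and~\ref{thm:optimal} change the quantity to minimize when choosing a Hamiltonian representation. Block encodings are the measurements with two outcomes, and for them a small variance requires $E_0$ to lie close to one outcome. General measurements have no such restriction. Variance reduction methods developed for sampling thus become candidates for reducing the cost of phase estimation, provided that they satisfy \eqref{eq:noise-condition}.

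The spectral-box problem has two roles in the algorithm. It gives the initial energy interval. It also centers the fields, which removes a Hartree contribution that can be of order $\eta^2\kappa$. Only exchange-scale fluctuations remain, and a coarse solution of the lowest spin-free model already achieves this.

Two questions remain open. Theorem~\ref{thm:optimal} concerns a given measurement, so it does not show that $\eta\kappa$ is optimal among all algorithms for electronic Hamiltonians. A joint measurement of many fields might have less noise, if its bias can be removed. Also, our constants are large, and we have done no numerical resource estimates. The system size at which the method would overtake compiled spectral amplification is unknown.

\section{Conclusion}

The number of steps needed to estimate an electronic ground-state energy does not have to depend on the width of the many-electron spectrum. For any unbiased measurement, the relevant scale is its standard deviation at low energy. The spin-free SOS certificate supplies a measurement for which this scale is $O(\eta\kappa)$, for arbitrary one-electron integrals and any positive semidefinite interaction. For molecules at fixed basis resolution, it is linear in the number of electrons.

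\appendix

\section{Proofs of the bounds on the exchange scale and the gap}

\subsection{Proof of Proposition~\ref{prop:kappa}}
\label{app:kappa}
\begin{proof}
Let $P$ be the orthogonal projector onto the span of the orbitals, and let $f,f'$ be normalized functions in this span. Integration by parts gives
\[
 |q|\,|\langle f',e^{iq\cdot x}f\rangle|\le\|\nabla f'\|_2+\|\nabla f\|_2\le2/h .
\]
Hence $\|Pe^{iq\cdot x}f\|_2\le\min\{1,2/(h|q|)\}$. For real $f$, the Fourier representation of the Coulomb kernel gives
\[
 \langle f,Xf\rangle
 =\int_{\R^3}\frac{4\pi}{|q|^2}\,\|Pe^{iq\cdot x}f\|_2^2\,\frac{dq}{(2\pi)^3}
 \le\frac2\pi\int_0^\infty\min\Bigl\{1,\frac4{h^2q^2}\Bigr\}\,dq=\frac8{\pi h}.
\]
Since $X$ is real symmetric and positive semidefinite, this bounds its norm.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gap}}
\label{app:gap}
\begin{proof}
The lower bound follows from \eqref{eq:certificate}. For the upper bound we use Lieb's random-phase construction~\cite{lieb1981}. Work in an eigenbasis of $\Gamma'=\Gamma\otimes I_2$ on the spin-orbital space $\C^{2N}$. Its eigenvalues $n_p\in[0,1]$ sum to $\eta$. By the Schur--Horn theorem~\cite{horn1954}, some rank-$\eta$ orthogonal projector $P$ has diagonal $(n_p)$. Conjugate $P$ by a diagonal matrix of independent uniform phases, and call the result $P'$. Then $\E P'=\Gamma'$.

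Let $L=L_\alpha\otimes I_2$. In the Slater determinant defined by $P'$,
\[
 \langle\widehat{L_\alpha}^{\,2}\rangle=(\Tr LP')^2+\Tr(L^2P')-\Tr(LP'LP').
\]
Averaging over the phases gives
\begin{align*}
 \E(\Tr LP')^2&=b_\alpha^2+\sum_{p\ne q}|L_{pq}|^2|P_{pq}|^2,\\
 \E\Tr(LP'LP')&=\sum_{p\ne q}|L_{pq}|^2n_pn_q+\sum_{p,q}L_{pp}L_{qq}|P_{pq}|^2 .
\end{align*}
Positivity of $P$ implies $|P_{pq}|^2\le n_pn_q$. The last sum is nonnegative by the Schur product theorem. Therefore $\E\langle\widehat{L_\alpha}^{\,2}\rangle\le b_\alpha^2+2\Tr(L_\alpha^2\Gamma)$, and
\[
 E_0\le\E\langle H\rangle\le\phi(\Gamma)+\Tr(X\Gamma).
\]
Finally, $\phi(\Gamma)=E_\Gamma+g_{\rm FW}$ and $\Tr(X\Gamma)\le\eta\kappa/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:separation}}
\label{app:separation}
\begin{proof}
Identify the orbital space with $\C^2\otimes\C^{\eta/2}$, and let $\tau_x,\tau_y,\tau_z$ be the Pauli matrices on the first factor. Take $r=1$, $L_1=\tau_z$, and $H_1=-\Omega\tau_x$. Then $\kappa=1$. Every feasible point has $\phi\ge-\Omega\eta$. Equality holds at $\Gamma=(I+\tau_x)/2$, where $b=0$.

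Put $J_k=\widehat{\tau_k}/2$ and $j=\eta/2$. These are angular momentum operators with $J_x^2+J_y^2+J_z^2\preceq j(j+1)$, and
\[
 H_\Gamma=2\Omega(j-J_x)+2J_z^2 .
\]
Proposition~\ref{prop:gap} gives $\Delta\le\eta/2$. In a ground state we therefore have $\langle J_x\rangle\ge j-1/4\ge3j/4$ and
\[
 \langle J_y^2\rangle\le j(j+1)-(j-1/4)^2\le3j/2 .
\]
The uncertainty relation $\langle J_y^2\rangle\langle J_z^2\rangle\ge\langle J_x\rangle^2/4$ yields $\Delta\ge2\langle J_z^2\rangle\ge3\eta/32$. The state with $J_x=-j$ shows that $E_{\max}-E_0\ge2\Omega\eta-\eta/2\ge\Omega\eta$. The claim follows from \eqref{eq:sa} and \eqref{eq:width}.
\end{proof}

\section{Proofs of the conversion and optimality theorems}

\subsection{Proof of Proposition~\ref{prop:cayley}}
\label{app:cayley}
\begin{proof}
Set $\rho=s/w$ and
\[
 v=\rho^{-1/2}\bigl(s+i(Y-a)\bigr)W(w+iA)^{-1}.
\]
Equation \eqref{eq:weight} follows from $W^\dagger(Y-a)^2W=A^2+\Sigma$.

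Write $(Y-a)W=WA+V$, where $V=(I-WW^\dagger)YW$. For $u=(w+iA)x$,
\[
 vu=\rho^{-1/2}\bigl[W(s+iA)x+iVx\bigr].
\]
The operator $C_{a,s}$ maps this vector to $\rho^{-1/2}(s-i(Y-a))Wx$. Hence
\[
 (2WW^\dagger-I)\,C_{a,s}\,vu=\rho^{-1/2}\bigl[W(s-iA)x+iVx\bigr].
\]
The component orthogonal to the range of $W$ has been restored.

Now mix the summand $\mathcal H$ with the range of $W$ by a real orthogonal $2$-by-$2$ matrix, acting as the identity on the orthogonal complement. Since $s=\rho w$, direct multiplication gives
\[
 \frac1{1+\rho}\begin{bmatrix}1-\rho&2\sqrt\rho\\2\sqrt\rho&\rho-1\end{bmatrix}
 \begin{bmatrix}(w+iA)x\\ \rho^{-1/2}(s-iA)x\end{bmatrix}
 =\begin{bmatrix}(w-iA)x\\ \rho^{-1/2}(s+iA)x\end{bmatrix}.
\]
The composition $\mathcal T$ of these operations satisfies \eqref{eq:transducer}. A flag qubit distinguishes the two summands, and the first is stored with the ancilla in $|0_{\mathcal A}\rangle$. The reflection and the mixing are then gates on the flag, possibly controlled on $|0_{\mathcal A}\rangle$. Thus $\mathcal T$ is one step.
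\end{proof}

\subsection{Composition of transducers}

A unitary $\mathcal T$ on $\mathcal H\oplus\mathcal L$ is a \emph{transducer} for a unitary $U$ on $\mathcal H$, with weight $\omega$, if $\mathcal T(u\oplus vu)=Uu\oplus vu$ for all $u$ and some linear map $v$ with $\|v\|^2\le\omega$. The following facts are from Ref.~\cite{belovs2024}. We include their short proofs.

\begin{lemma}
\label{lem:composition}
Let $\mathcal T$ be a transducer for $U$ with weight $\omega$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For unit $u$, $\|\mathcal T(u\oplus0)-Uu\oplus0\|\le2\sqrt\omega$.
\item With $k$ controlled uses of $\mathcal T$, one obtains a transducer for $U$ with weight $\omega/k$.
\item Let $A_0,\dots,A_m$ be unitaries on $\mathcal H$. With one controlled use each of $\mathcal T$ and of the multiplexer $\sum_j|j\rangle\langle j|\otimes A_j$, one obtains a transducer for $A_mUA_{m-1}\cdots UA_0$ with weight $m(1+\omega)$.
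\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is the triangle inequality.

For (b), use the space $\mathcal H^{\oplus k}\oplus\mathcal L$ and the vector $k^{-1/2}(u\oplus\dots\oplus u\oplus vu)$. Apply $\mathcal T$ to each copy of $\mathcal H$ in turn, always with the same $\mathcal L$. Every $u$ becomes $Uu$, and the last component is unchanged. Conjugating by a unitary that maps the first basis vector of $\C^k$ to the uniform vector gives the claim.

For (c), let $u_j$ be the state just before the $j$th use of $U$, on input $u$. In $\C^{m+1}\otimes(\mathcal H\oplus\mathcal L)$, consider
\[
 |0\rangle\otimes(u\oplus0)+\sum_{j=1}^m|j\rangle\otimes(u_j\oplus vu_j).
\]
Apply $\mathcal T$ when $j\ne0$. Then, on the summand $\mathcal H$ only, apply $A_j$ and increase $j$ by one modulo $m+1$. The sum over $j\ge1$ is reproduced, and the circuit output appears at $j=0$. That sum has squared norm at most $m(1+\omega)\|u\|^2$.
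\end{proof}

Apply (b) to reduce the weight to one, then (c), then (b) with $k=O(m)$, and finally (a). This simulates a circuit with $m$ calls to $U$ to error $1/32$. The simulation uses $\mathcal T$ a total of $O(m\lceil\omega\rceil)$ times and the multiplexer $O(m)$ times. Its other operations are counter manipulations.

The circuit may also have a workspace and make controlled calls to $U$ and $U^\dagger$. Indeed, $\mathcal T^\dagger$ is a transducer for $U^\dagger$, with map $vU^\dagger$. Direct sums and tensor products with an identity do not increase the weight. We can therefore apply the lemma to $(I\oplus U\oplus U^\dagger)\otimes I$.

\subsection{Proof of Theorem~\ref{thm:conversion}}
\label{app:conversion}
\begin{proof}
We maintain an interval $[a,a+w]\subseteq[a_0,a_0+w_0]$ that contains $E_0$.

\emph{Weight of the transducer.}
Take $s=\sigma$ in Proposition~\ref{prop:cayley}. Since $(H-a_0)^2\preceq2A^2+2w_0^2$ and $w\le w_0\le\sigma$, condition \eqref{eq:noise-condition} gives
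\[
 \sigma^2+A^2+\Sigma\preceq4\sigma^2+\frac{3\sigma^2}{w^2}A^2\preceq\frac{4\sigma^2}{w^2}(w^2+A^2).
\]
By \eqref{eq:weight}, the transducer for $U_{a,w}$ has weight $4\sigma/w$.

\emph{A test with exact calls to $U_{a,w}$.}
Call the instance \emph{low} if $E_0\le a+w/3$, and \emph{high} if $E_0\ge a+2w/3$. On an eigenvector of energy $E$, the Hadamard test of $U_{a,w}$ returns zero with probability $w^2/(w^2+(E-a)^2)$. In the low case this is at least $9/10$ on the ground space. In the high case it is at most $9/13$ on every eigenvector.

Run $n=\lceil50\ln(576/\gamma^2)\rceil$ such tests coherently on the guiding state. Accept if at least $4n/5$ of them return zero and an additional fair coin shows heads. Write the acceptance probability as $\sin^2\vartheta$, with $0\le\vartheta\le\pi/4$. Hoeffding's inequality gives
\[
 \sin^2\vartheta\ge\gamma^2/4\quad\text{(low)},\qquad
 \sin^2\vartheta\le e^{-n/50}\le\gamma^2/576\quad\text{(high)}.
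\]

Let $k_0=\lceil2/\gamma\rceil\le3/\gamma$. Choose $k$ uniformly from $\{0,\dots,k_0-1\}$ and apply $k$ rounds of amplitude amplification, as in Ref.~\cite{boyer1998}. The acceptance probability becomes the average of $\sin^2((2k+1)\vartheta)$. In the low case $\sin2\vartheta\ge\gamma/\sqrt2$, so this average is
\[
 \frac12-\frac{\sin4k_0\vartheta}{4k_0\sin2\vartheta}\ge\frac14 .
\]
In the high case it is at most $4k_0^2\sin^2\vartheta\le1/16$. The circuit makes $m=O(\gamma^{-1}\log(2/\gamma))$ controlled calls to $U_{a,w}^{\pm1}$.

\emph{Simulation of the test.}
Simulate this circuit to error $1/32$ by Lemma~\ref{lem:composition}. The acceptance probability is then at least $7/32$ in the low case and at most $3/32$ in the high case. The cost is $O(m\sigma/w)$ steps and $O(m)$ uses of the multiplexer. The operations between successive calls repeat with period $2n$, and only one operation in each period reflects about the guiding state. Hence the multiplexer needs two preparations, one reflection about the all-zero state, and $\operatorname{poly}(n)$ other gates.

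\emph{Interval search.}
Repeat the test and compare the acceptance frequency with $5/32$. If the frequency is larger, keep $[a,a+2w/3]$. Otherwise keep $[a+w/3,a+w]$. When the instance is neither low nor high, both intervals contain $E_0$. Stop when the length is at most $\epsilon$, which takes $J=O(\log(2w_0/\epsilon))$ stages.

At the $j$th stage from the end, use $O(j)$ repetitions, so that the stage fails with probability at most $5^{-j}$. The total failure probability is at most $1/4$. The width at that stage is at least $(3/2)^{j-1}\epsilon$. Thus the number of steps is
\[
 O\Bigl(\frac{m\sigma}\epsilon\sum_{j\ge1}j\,(2/3)^{j-1}\Bigr)=O(m\sigma/\epsilon),
\]
and the number of preparations is $O(mJ^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:optimal}}
\label{app:optimal}
\begin{proof}
Let $Y,H,\Sigma$, and the normalized ground state $\psi$ correspond to $\mathsf M_0$.

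For the upper bound, put $\Pi=|\psi\rangle\langle\psi|$. Positivity of $\Sigma$ gives
\[
 \Sigma\preceq2\sigma_0^2\Pi+2\|\Sigma\|(I-\Pi).
\]
Take $\sigma=2\sigma_0$ and $a_0=E_0-w_0/2$. Since the ground state is nondegenerate, \eqref{eq:noise-condition} holds strictly for a sufficiently small $w_0\le\sigma$. By continuity, it holds with the same parameters on a neighborhood of $\mathsf M_0$. After shrinking this neighborhood, the ground-state energy stays in $[a_0,a_0+w_0]$, and $\psi$ remains a guiding state of overlap $1/2$. Preparing $\psi$ requires no call to $\mathsf M$. Theorem~\ref{thm:conversion} now applies.

For the lower bound, let $\psi'=(Y-E_0)W\psi/\sigma_0$. This unit vector is orthogonal to $W\psi$, and $\langle W\psi,Y\psi'\rangle=\sigma_0$. Let $G_\theta$ be the rotation of their span that takes $W\psi$ to $\cos\theta\,W\psi-\sin\theta\,\psi'$, extended by the identity. Put $\mathsf M_\theta=\mathsf M_0G_\theta$. First-order perturbation theory for $W^\dagger G_\theta^\dagger YG_\theta W$ gives
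\[
 E_0(\theta)=E_0-2\sigma_0\theta+O(\theta^2).
\]
As $\epsilon\to0$, we can choose $\theta=(1+o(1))\epsilon/\sigma_0$ so that $E_0-E_0(\theta)>2\epsilon$ and $\mathsf M_\theta\in\mathcal N$. A correct algorithm has output distributions at total variation distance at least $1/3$ on $\mathsf M_0$ and $\mathsf M_\theta$. Since $\|\mathsf M_\theta-\mathsf M_0\|\le\theta$, replacing the calls one at a time bounds this distance by $Q(\epsilon)\theta$. Hence $Q(\epsilon)\ge(1/3-o(1))\sigma_0/\epsilon$.
\end{proof}

\section{Proof of Theorem~\ref{thm:noise}}
\label{app:noise}

In this appendix one-electron matrices act on $\C^{2N}$, trivially on spin. Fix a unit vector $u\in\mathcal H$, write $\langle\cdot\rangle$ for its expectations, and set
\[
 \beta=\eta\kappa\,(\langle S\rangle+\kappa),\qquad
 \text{where}\quad\langle S\rangle=\sum_\alpha\|B_\alpha u\|^2 .
\]

\subsection{Block-matrix estimates}

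Let $(A_{\alpha\nu})$ be a rectangular block matrix of one-electron operators. On $\mathcal H$, the block matrix $(\widehat{A_{\alpha\nu}})$ is the restriction of a sum of $\eta$ copies of $(A_{\alpha\nu})$, one for each electron. Hence
\begin{equation}
 \|(\widehat{A_{\alpha\nu}})\|\le\eta\,\|(A_{\alpha\nu})\|.
 \label{eq:lift}
\end{equation}

The block column $(L_\alpha)_\alpha$ has norm $\sqrt\kappa$. Multiplying it by its adjoint shows that $(L_\alpha L_\nu)_{\alpha\nu}$ has norm $\kappa$. For the opposite order of the factors,
\[
 \Bigl|\sum_{\alpha,\nu}\langle f_\alpha,L_\nu L_\alpha f'_\nu\rangle\Bigr|^2
 \le\sum_{\alpha,\nu}\|L_\nu f_\alpha\|^2\sum_{\alpha,\nu}\|L_\alpha f'_\nu\|^2
 \le\kappa^2\sum_\alpha\|f_\alpha\|^2\sum_\nu\|f'_\nu\|^2 .
\]
Thus $(L_\nu L_\alpha)_{\alpha\nu}$ also has norm at most $\kappa$. Define
\[
 R_\alpha=\sum_\nu[L_\nu,[L_\nu,L_\alpha]]
 =XL_\alpha+L_\alpha X-2\sum_\nu(L_\nu L_\alpha)L_\nu .
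\]
The preceding bounds give
\begin{equation}
 \|(L_\alpha L_\nu)_{\alpha\nu}\|\le\kappa,\qquad
 \|([L_\nu,L_\alpha])_{\alpha\nu}\|\le2\kappa,\qquad
 \|(R_\alpha)_\alpha\|\le4\kappa^{3/2}.
 \label{eq:blocks}
\end{equation}

\subsection{The fourth moment of the field}

\begin{lemma}
\label{lem:fourth}
$\langle\E B(\xi)^4\rangle\le3\|Su\|^2+12\beta$.
\end{lemma}
\begin{proof}
Averaging over the signs gives
\[
 \E B(\xi)^4=S^2+\sum_{\alpha\ne\nu}
 \bigl(B_\alpha B_\nu B_\alpha B_\nu+B_\alpha B_\nu^2B_\alpha\bigr).
\]
We have $|\langle B_\alpha B_\nu B_\alpha B_\nu\rangle|\le\frac12\|B_\nu B_\alpha u\|^2+\frac12\|B_\alpha B_\nu u\|^2$. It follows that
\begin{equation}
 \E B(\xi)^4\preceq S^2+2\sum_\alpha B_\alpha SB_\alpha .
 \label{eq:khintchine}
\end{equation}

Let $G_{\alpha\nu}=[B_\nu,B_\alpha]=\widehat{[L_\nu,L_\alpha]}$. Then
\[
 [S,B_\alpha]=\sum_\nu(B_\nu G_{\alpha\nu}+G_{\alpha\nu}B_\nu)
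 =2\sum_\nu G_{\alpha\nu}B_\nu+\widehat{R_\alpha},
\]
and therefore
\[
 \sum_\alpha B_\alpha SB_\alpha
 =S^2+2\sum_{\alpha,\nu}B_\alpha G_{\alpha\nu}B_\nu+\sum_\alpha B_\alpha\widehat{R_\alpha}.
\]
The vectors $B_\alpha u$ lie in $\mathcal H$. By \eqref{eq:lift} and \eqref{eq:blocks},
\[
 \sum_\alpha\langle B_\alpha SB_\alpha\rangle
 \le\|Su\|^2+4\eta\kappa\langle S\rangle+4\eta\kappa\sqrt{\kappa\langle S\rangle}
 \le\|Su\|^2+6\beta .
\]
Insert this bound in \eqref{eq:khintchine}.
\end{proof}

\subsection{The cross term}

\begin{lemma}
\label{lem:cross}
$\operatorname{Re}\langle Fu,Su\rangle\ge-\sqrt{10\beta}\,\|Fu\|$.
\end{lemma}
\begin{proof}
Choose an orthonormal eigenbasis $e_1,\dots,e_{2N}$ of $K$, with eigenvalues $\varepsilon_1\le\dots\le\varepsilon_{2N}$. Let $a(f)$ annihilate the spin orbital $f$. Put
\[
 \theta_p=|\varepsilon_p-\varepsilon_\eta|,\qquad
 d_p=\begin{cases}a^\dagger(e_p),&p\le\eta,\\ a(e_p),&p>\eta.\end{cases}
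\]
On $\mathcal H$ we have $F=\sum_p\theta_pd_p^\dagger d_p$. The $d_p^\dagger d_p$ are commuting projectors and $\theta_p\ge0$, so
\[
 \sum_p\theta_p^2\|d_pu\|^2\le\|Fu\|^2 .
\]
The operator $S=\sum_\alpha B_\alpha^2$ is positive semidefinite on the whole Fock space. Consequently,
\begin{equation}
\begin{aligned}
 \operatorname{Re}\langle Fu,Su\rangle
 &=\sum_p\theta_p\Bigl(\langle d_pu,Sd_pu\rangle+\operatorname{Re}\langle d_pu,[d_p,S]u\rangle\Bigr)\\
 &\ge-\|Fu\|\Bigl(\sum_p\|[d_p,S]u\|^2\Bigr)^{1/2}.
\end{aligned}
\label{eq:cross}
\end{equation}
From $[a(f),B_\alpha]=a(L_\alpha f)$ and $[a^\dagger(f),B_\alpha]=-a^\dagger(L_\alpha f)$, we obtain
\begin{align*}
 [a(e_p),S]&=2\sum_\alpha a(L_\alpha e_p)B_\alpha-a(Xe_p),\\
 [a^\dagger(e_p),S]&=-2\sum_\alpha a^\dagger(L_\alpha e_p)B_\alpha-a^\dagger(Xe_p).
\end{align*}

For the indices $p>\eta$, enlarge the sum to all $p$. By \eqref{eq:lift} and \eqref{eq:blocks},
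\[
 \sum_p\Bigl\|\sum_\alpha a(L_\alpha e_p)B_\alpha u\Bigr\|^2
 =\sum_{\alpha,\nu}\langle B_\alpha u,\widehat{L_\alpha L_\nu}B_\nu u\rangle
 \le\eta\kappa\langle S\rangle .
\]
Also, $\sum_p\|a(Xe_p)u\|^2=\langle\widehat{X^2}\rangle\le\eta\kappa^2$.

For each of the $\eta$ indices $p\le\eta$, use $\|a^\dagger(f)\|=\|f\|$. This gives
\[
 \Bigl\|\sum_\alpha a^\dagger(L_\alpha e_p)B_\alpha u\Bigr\|
 \le\sum_\alpha\|L_\alpha e_p\|\,\|B_\alpha u\|\le\sqrt{\kappa\langle S\rangle},
 \qquad\|a^\dagger(Xe_p)u\|\le\kappa .
\]

By the triangle inequality, each of the two groups contributes at most
\[
 \eta\kappa\bigl(2\sqrt{\langle S\rangle}+\sqrt\kappa\bigr)^2\le5\beta
\]
to the last sum in \eqref{eq:cross}.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
By \eqref{eq:certificate} and Lemma~\ref{lem:cross},
\[
 \|H_\Gamma u\|^2=\|Fu\|^2+\tfrac14\|Su\|^2+\operatorname{Re}\langle Fu,Su\rangle
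 \ge\tfrac12\|Fu\|^2+\tfrac14\|Su\|^2-5\beta .
\]
Together with Lemma~\ref{lem:fourth}, this gives
\[
 \bigl\langle2F^2+\tfrac12\E B(\xi)^4\bigr\rangle
 \le2\|Fu\|^2+\tfrac32\|Su\|^2+6\beta
 \le6\|H_\Gamma u\|^2+36\beta .
\]
Subtract $\|H_\Gamma u\|^2$, and use \eqref{eq:Sigma-field} and $\langle S\rangle\le2\langle H_\Gamma\rangle$. Since $u$ was arbitrary, \eqref{eq:noise} follows.

For the second assertion, \eqref{eq:khintchine} gives $\E B(\xi)^4\preceq3\|S\|S$ on $\mathcal H$. There we have $\|F\|\le\|H_\Gamma\|$ and $\|S\|\le2\|H_\Gamma\|$. Hence $\Sigma\preceq\|H_\Gamma\|(2F+3S)\preceq6\|H_\Gamma\|H_\Gamma$.
\end{proof}

\section{Proofs of the gate bounds}

We use three standard results.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{Hamiltonian simulation}~\cite{lowchuang2019,gilyen2019}. Suppose that a unitary has the Hermitian matrix $A/c$ as a corner. Then $O(c|p|+\log(1/\delta))$ controlled uses of it and its inverse give a unitary whose corner is within $\delta$ of $e^{ipA}$. The construction has $O(1)$ ancilla qubits. Between uses it applies $O(1)$ gates on these qubits, possibly controlled on the corner subspace. These gates do not depend on $A$.
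\item \emph{Linear combinations of unitaries}~\cite{berry2015,gilyen2019}. Suppose that a linear combination of unitaries, with coefficients of total modulus $O(1)$, is within $\delta$ of a unitary. That unitary can be implemented to error $O(\delta)$ with $O(1)$ uses of the controlled terms, the preparation of the coefficient state, their inverses, and ancilla reflections.
\item \emph{Fermionic gates}~\cite{bravyi2002}. There is a qubit encoding of $m$ fermionic modes in which each number-conserving gate on one or two modes costs $O(\log m)$ gates. Conversion from occupation numbers costs $O(m\log m)$ gates.
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:step}}
\label{app:step}
\begin{proof}
Put $\ell=\sqrt{2\ln(2M/\delta^2)}$, and let $\Xi$ be the set of $\xi$ with $\|z^T\xi\|_\infty\le\ell$. The columns of $z$ are unit vectors. Hoeffding's inequality and a union bound show that the complement of $\Xi$ has probability at most $\delta^2$.

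\emph{The heads branch.}
Rotate to the eigenbasis of $K$ with $O(N^2)$ two-mode gates. Compute $F$ from the occupation numbers, apply the phase prescribed by \eqref{eq:C} and \eqref{eq:Y}, and undo the computation and the rotation. This costs $\Ot(N^2)$ gates.

\emph{Field evolutions.}
We have $\|\chi\|^2=\sqrt{\widetilde\kappa}$. Complete the contraction $\chi^T/\|\chi\|$ to an isometry $J:\R^N\to\R^{M+N}$ by adding $N$ rows. Then
\[
 L(\xi)=\ell\sqrt{\widetilde\kappa}\;J^T\operatorname{diag}(d)\,J,\qquad d=(z^T\xi/\ell,\,0).
\]
Up to column signs, $J$ consists of the first $N$ columns of a product of $O(N(M+N))$ Givens rotations. These rotations do not depend on $\xi$.

For $\xi\in\Xi$ we have $|d_\mu|\le1$. Give each mode a partner, and apply to each pair the reflection
\[
 \begin{bmatrix}d_\mu&\sqrt{1-d_\mu^2}\\ \sqrt{1-d_\mu^2}&-d_\mu\end{bmatrix}.
\]
Conjugating by the Givens rotations gives a one-electron unitary on $2(M+N)$ modes with corner $L(\xi)/(\ell\sqrt{\widetilde\kappa})$. It is a product of $O(D)$ one- and two-mode unitaries. The numbers $d_\mu$ and $\xi\cdot b$ can be computed reversibly with $\Ot(D)$ gates.

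Apply (i) in the one-electron space. Each ancilla qubit doubles the number of modes, and each intermediate gate is a product of $O(M+N)$ one- and two-mode unitaries. We obtain a network whose corner is within $\delta'$ of $e^{ipL(\xi)}$. Its leakage into the added modes has norm $O(\sqrt{\delta'})$. Run this network on both spin species, with the added modes initially empty. It acts on each of the $\eta$ electrons by the same one-electron unitary, so the total error is $O(\eta\sqrt{\delta'})$. Include the scalar phase $e^{-ip\,\xi\cdot b}$. By (iii), this implements controlled $e^{ipB(\xi)}$ with
\begin{equation}
 \Ot\bigl(D(1+|p|\sqrt{\widetilde\kappa})\bigr)
 \label{eq:pulse}
\end{equation}
gates.

\emph{The tails branch.}
Write $B=B(\xi)$ and $a'=a-E_\Gamma$. Choose $x,y>0$ with $(x+iy)^2=a'+is$. Since $0\le a'\le s$,
\[
 y^2=\tfrac12\bigl(\sqrt{a'^2+s^2}-a'\bigr)\ge s/5 .
\]
Factoring the numerator and denominator gives
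\[
 \frac{s-i(B^2-a')}{s+i(B^2-a')}=-c(x+B)\,c(x-B),
\]
where, for Hermitian $Z$,
\[
 c(Z)=\frac{Z-iy}{Z+iy}=I-2\int_0^\infty e^{-t}e^{itZ/y}\,dt .
\]
Each factor is thus a unitary written as a combination of field evolutions, with coefficients of total modulus three.

Truncate the integral at $t=O(\log(1/\delta))$, and use a uniform grid of spacing $\Theta(\delta/(1+\|Z\|/y))$. Since $\|B\|\le2\eta\sqrt{r\kappa}$, a grid point has $\Ot(1)$ binary digits. The exponential weights form a product state of these digits. The evolution controlled on $t$ is a product of one controlled evolution per digit, each with $|p|=\Ot(s^{-1/2})$. Now use (ii) and \eqref{eq:pulse}, with the internal tolerances chosen so that the errors sum to at most $\delta$. The inverse is implemented in the same way.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\begin{proof}
The statement about preprocessing was proved after Proposition~\ref{prop:gap}. We have $\kappa\le\overline\Delta\le\lambda$ and $2H_\Gamma\preceq\overline\Delta+H_\Gamma^2/\overline\Delta$. Theorem~\ref{thm:noise} therefore gives
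\[
 \Sigma\preceq72\lambda^2+41\lambda^2H_\Gamma^2/\overline\Delta^{\,2}
 \preceq(9\lambda)^2\bigl[I+H_\Gamma^2/\overline\Delta^{\,2}\bigr].
\]
Apply Theorem~\ref{thm:conversion} with $a_0=E_\Gamma$, $w_0=\overline\Delta$, and $\sigma=9\lambda$. The steps and the reflection about the guiding state preserve the electron number, so the inequality is needed only on $\mathcal H$. This gives the stated number $Q$ of steps and the stated number of preparations, with success probability $3/4$ for exact steps.

Every step has $s=9\lambda$ and $0\le a-E_\Gamma\le\overline\Delta\le s$. Implement it by Proposition~\ref{prop:step}. It remains to account for the sign vectors outside $\Xi$. The algorithm acts on $\mathcal A$ only through $C_{a,s}^{\pm1}$, which preserves $\xi$, and through gates controlled on $|0_{\mathcal A}\rangle$. For the analysis, replace $|0_{\mathcal A}\rangle$ by its normalized restriction to $\Xi$, in both the exact and the implemented circuit. This changes each initial state and each such gate by $O(\delta)$. The modified circuits never leave $\Xi$, and there their steps differ by at most $\delta$.

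The output distributions of the exact and implemented algorithms therefore differ by $O(Q\delta)$. Choose $\delta$ to be a sufficiently small constant multiple of $1/Q$. The success probability is then at least $2/3$. Multiplying $Q$ by the cost in Proposition~\ref{prop:step} gives \eqref{eq:gates}.
\end{proof}

\end{document}
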